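\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Tail diameter upper bounds from shortest chains of faces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In 2016, Gallagher and Kim showed that a $d$-dimensional polyhedron with $n \geq 2^{32d/\varepsilon^2}$ facets has diameter at most $n^{1+\varepsilon}$. Their proof and its simplification by Mizuno and Sukegawa both analyze the Kalai-Kleitman recursion. We give a short direct proof, for every $\varepsilon>0$, which uses neither that recursion nor any earlier diameter bound. It takes the classical argument for a linear bound in fixed dimension and lowers the dimension by $k$ at each step instead of by one. This gives the bound $3^{d/k}n^k$, and the theorem follows by taking $k=\lceil \varepsilon/2\rceil$.
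\end{abstract}

\section{Introduction}

The simplex method moves along the edges of a polyhedron, so its worst-case number of pivots is at least the diameter of the graph formed by the vertices and bounded edges. Hirsch conjectured that this diameter is at most $n-d$, where $d$ is the dimension and $n$ is the number of facets. Counterexamples were found by Klee and Walkup for unbounded polyhedra (see~\cite{KleeWalkup}) and by Santos for polytopes (see~\cite{Santos}). The Polynomial Hirsch Conjecture asks only for a bound which is polynomial in $d$ and $n$.

A tail bound is one which holds once $n$ is large enough compared with $d$. Write $\Delta_u(d,n)$ for the largest diameter of a $d$-dimensional polyhedron with $n$ facets, and $\Delta_b(d,n)$ for the same quantity among polytopes. The main result of Gallagher and Kim (see~\cite[Theorem 7.4]{GallagherKim}) is that, for all $\varepsilon>0$ and $d\geq 3$,
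\begin{equation}\label{equation:GK}
\Delta_u(d,n)\leq n^{1+\varepsilon} \quad\text{whenever } n\geq 2^{32d/\varepsilon^2}.
\end{equation}

We prove~\eqref{equation:GK} by joining two vertices with a shortest chain of faces and applying induction to each face in the chain. The classical form of this argument uses facets and loses a factor of $3$ in every dimension. We observe that if one counts faces of codimension $k$ instead of facets, then the factor of $3$ is lost only once in every $k$ dimensions. The only cost is that $n$ becomes $n^k$.

Section~\ref{section:previous} describes the earlier proofs and the ideas we borrow. Section~\ref{section:chains} bounds the diameter by the number of faces of codimension $k$. Section~\ref{section:tail} deduces Theorem~\ref{theorem:almost-linear}, which is~\eqref{equation:GK} with $2^{32}$ replaced by $81$. These two sections contain the whole proof, and Section~\ref{section:remarks} comments on its scope.

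\section{Previous bounds}\label{section:previous}

Kalai and Kleitman (see~\cite{KalaiKleitman}) established the recursion
\begin{equation}\label{equation:KK}
\Delta_u(d,n)\leq \Delta_u(d-1,n-1)+2\Delta_u(d,\lfloor n/2\rfloor)+2 \quad\text{for } n\geq 2d,
\end{equation}
which leads to $\Delta_u(d,n)\leq n^{1+\log_2 d}$ and to later refinements (see, e.g.,~\cite{LiuGeYe} and~\cite{Todd}). Gallagher and Kim expand~\eqref{equation:KK} into nested sums, bound these by a binomial coefficient, and estimate the coefficient. Liu, Ge, and Ye (see~\cite{LiuGeYe}) recover an almost-linear tail bound from a finer count of the same expansion.

The simplest earlier route to~\eqref{equation:GK} that we know is due to Mizuno and Sukegawa (see~\cite{MizunoSukegawa}). By induction on both $d$ and $n$, they prove $\Delta_u(d,n)\leq \alpha^{d-3}(n-d)^p$ for $n \geq d \geq 3$ and all reals $\alpha,p>1$ with $\alpha^{-1}+2^{1-p}\leq 1$. Taking $p=1+\varepsilon/2$ and estimating $\alpha$ then gives~\eqref{equation:GK}. Their induction takes three results as input: the recursion~\eqref{equation:KK}, the inequality $\Delta_u(d,n)\leq\Delta_u(d-1,n-1)$ for $n<2d$, and Klee's bound $\Delta_u(3,n)\leq n-3$ (see~\cite{Klee}). We need none of the three.

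A second family of bounds is linear in $n$. For polytopes, Barnette (see~\cite{Barnette}) obtained $3^{d-2}n$ and Larman (see~\cite{Larman}) obtained $2^{d-3}n$. The latter extends to polyhedra by work of Labb\'e, Manneville, and Santos (see~\cite{LMS}). Mizuno and Sukegawa note that it gives $\Delta_u(d,n)\leq n^{1+\varepsilon}$ for $n\geq 2^{(d-3)/\varepsilon}$, which covers~\eqref{equation:GK} when $\varepsilon\leq 32$. It does not cover all of~\eqref{equation:GK}, even together with the Kalai-Kleitman bound. Indeed, when $\log_2 n=d/\log_2 d$ both bounds exceed $2^{d-3}$, whereas~\eqref{equation:GK} with $\varepsilon=\sqrt{32\log_2 d}$ gives $2^{o(d)}$.

For $k=1$, our argument is the classical one going back to Barnette and Larman (see~\cite{EHRR} for a version in terms of layers). Traveling through faces of higher codimension is also an earlier idea. As we recall it, it underlies Kalai's early subexponential bounds (see~\cite{KalaiHeight} and~\cite{KalaiBlog}), in which the length of a chain of faces is multiplied by the largest diameter of a face in it. Recently, Benedetti and Menara (see~\cite[Main Theorem D]{BenedettiMenara}) bounded the dual diameter of a simplicial complex in terms of its number of faces with $k$ vertices, with a power of two as large as $2^{d-k-2}$ in their Larman-type estimate. What we add is to count faces of the same codimension $k$ at every level of the induction, so that only $\lceil d/k\rceil$ levels are needed.

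\section{Iterating shortest chains of faces}\label{section:chains}

Throughout, polyhedra have at least one vertex and faces are nonempty. Polyhedra need not be simple or bounded. We use only textbook facts (see~\cite{Schrijver}): every face is a polyhedron with a vertex, the graph of a polyhedron is connected, and every proper face is the intersection of the facets containing it. By the last fact, every face of $P$ is reached from $P$ by repeatedly passing to a facet, and hence lies in a face of each larger dimension up to $\dim P$.

Let $c_k(P)$ be the number of faces of codimension $k$ in $P$, that is, of dimension $\dim P-k$. Our first lemma compares these faces with the corresponding faces of a face of $P$.

\begin{lemma}\label{lemma:trace}
Let $F$ be a face of a polyhedron $P$. Every face $H$ of codimension $k$ in $F$ equals $F\cap G$ for some face $G$ of codimension $k$ in $P$.
\end{lemma}
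\begin{proof}
We use induction on $k$, taking $G=P$ when $k=0$. For $k\geq1$, choose a facet $F'$ of $F$ containing $H$. Since $F'$ is an intersection of facets of $P$, some facet $P'$ of $P$ contains $F'$ but not $F$. Then $F\cap P'$ is a proper face of $F$ containing $F'$, so it equals $F'$. By induction, there is a face $G$ of codimension $k-1$ in $P'$ with $H=F'\cap G=F\cap P'\cap G=F\cap G$.
\end{proof}

\begin{theorem}\label{theorem:faces}
If $P$ is a $d$-dimensional polyhedron and $1\leq k\leq d$, then
\[
\diam(P)\leq 3^{\lceil d/k\rceil-1}\,c_k(P).
\]
\end{theorem}
\begin{proof}
Fix $k$. We use induction on $j=\lceil d/k\rceil-1$, which satisfies $d-k\leq jk<d$. If $j=0$, then $d=k$, so $c_k(P)$ is the number of vertices and exceeds the diameter.

Let $j\geq1$, and let $u$ and $v$ be distinct vertices. A \emph{chain} is a sequence $F_1,\dots,F_m$ of $jk$-dimensional faces of $P$ such that $u\in F_1$, $v\in F_m$, and consecutive faces intersect. Chains exist, because each edge of a path from $u$ to $v$ lies in a $jk$-dimensional face. Choose a chain with $m$ as small as possible.

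A face $G$ of codimension $k$ in $P$ meets at most three terms of this chain. Otherwise, $G$ meets $F_a$ and $F_b$ for some $b\geq a+3$. Since $d-k\leq jk$, some $jk$-dimensional face contains $G$, and substituting that face for $F_{a+1},\dots,F_{b-1}$ gives a shorter chain. On the other hand, Lemma~\ref{lemma:trace} shows that $F_i$ meets at least $c_k(F_i)$ such faces $G$. Counting the pairs $(i,G)$ with $F_i\cap G\neq\emptyset$ therefore gives $\sum_i c_k(F_i)\leq 3c_k(P)$.

Consecutive terms of the chain intersect in a face, so they share a vertex. Applying the induction hypothesis to each $F_i$, we obtain
\[
\dist(u,v)\leq\sum_{i=1}^m\diam(F_i)\leq 3^{j-1}\sum_{i=1}^m c_k(F_i)\leq 3^{j}c_k(P).\qedhere
\]
\end{proof}

\section{Tail-polynomial bounds for polyhedra}\label{section:tail}

It remains to express Theorem~\ref{theorem:faces} in terms of $n$ and to choose $k$.

\begin{corollary}\label{corollary:power}
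For every positive integer $k$, we have $\Delta_u(d,n)\leq 3^{d/k}n^k$.
\end{corollary}
\begin{proof}
Let $P$ have dimension $d$ and $n$ facets. By Lemma~\ref{lemma:trace} in codimension one, no face of $P$ has more than $n$ facets. A face of codimension $k$ is reached by passing to a facet $k$ times, so $c_k(P)\leq n^k$. If $k\leq d$, apply Theorem~\ref{theorem:faces}. If $k>d$, then $P$ has only $c_d(P)\leq n^d\leq n^k$ vertices.
\end{proof}

\begin{theorem}\label{theorem:almost-linear}
Let $\varepsilon>0$ and $n\geq d\geq1$. If $n\geq 3^{4d/\varepsilon^2}$, and in particular if $n\geq 2^{32d/\varepsilon^2}$, then
\[
\Delta_u(d,n)\leq n^{1+\varepsilon}.
\]
\end{theorem}
\begin{proof}
Put $k=\lceil\varepsilon/2\rceil$, so that $\varepsilon/2\leq k\leq 1+\varepsilon/2$. The hypothesis says that $3^{2d/\varepsilon}\leq n^{\varepsilon/2}$. By Corollary~\ref{corollary:power},
\[
\Delta_u(d,n)\leq 3^{d/k}n^k\leq 3^{2d/\varepsilon}\,n^{1+\varepsilon/2}\leq n^{1+\varepsilon}.\qedhere
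\]
\end{proof}

Since polytopes are polyhedra, the bounded case follows at once.

\begin{corollary}
If $\varepsilon>0$, $n>d\geq 1$, and $n\geq 3^{4d/\varepsilon^2}$, then $\Delta_b(d,n)\leq n^{1+\varepsilon}$.
\end{corollary}

\section{Concluding remarks}\label{section:remarks}

The proof explains the shape of the threshold in~\eqref{equation:GK}. Half of the allowance $n^\varepsilon$ pays for steps of about $\varepsilon/2$ dimensions. The other half pays for the factors of $3$, of which there are at most $2d/\varepsilon$, and it suffices once $\log_2 n$ is of order $d/\varepsilon^2$.

The same argument applies to a pure normal $(d-1)$-dimensional simplicial complex. A face of codimension $k$ is replaced by the set of maximal simplices containing a given simplex with $k$ vertices. Normality says that these sets are connected in the dual graph, and Lemma~\ref{lemma:trace} becomes the remark that a simplex contains $\sigma\cup\tau$ exactly when it contains both $\sigma$ and $\tau$.

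Although Theorem~\ref{theorem:almost-linear} has a smaller threshold than~\eqref{equation:GK}, we claim no new record for $\Delta_u(d,n)$. Larman's bound gives a better threshold for small $\varepsilon$, and the bound of Mizuno and Sukegawa gives a better one for large $\varepsilon$. The best choice of $k$ in Corollary~\ref{corollary:power} yields $n\cdot 2^{O(\sqrt{d\log n})}$, which is what~\eqref{equation:GK} requires, but it does not recover the quasipolynomial bounds that follow from~\eqref{equation:KK}.

\end{document}
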